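\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\ind}{\hspace*{0.2in}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\lout}{out}
\DeclareMathOperator{\lin}{in}

\begin{document}
\title{Message-Optimal Algorithms for the Stable Marriage Problem\\ with $n^2$ or More Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stable marriage problem with $n$ men, $n$ women and at most $e$ precedence constraints on proposals, in a complete asynchronous network. Garg solves it with $O(n^2+e)$ messages of $O(\log n)$ bits, by an algorithm that can take $\Omega(n^2)$ time. We show that for $n^2\le e\le n^3$ the optimal number of such messages is
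\[
\Theta\bigl(e\log(4n^3/e)/\log n\bigr).
\]
This is $\Theta(n^2)$ for $e=n^2$, and $\Theta(n^3/\log n)$ when the number of constraints is unrestricted. The lower bound holds for bounded-error randomized algorithms that only decide whether a solution exists. Our algorithm is randomized and never errs. In expectation it attains the bound and takes $O(n\log^6 n)$ time, where local computation is not charged. For any fixed $\epsilon>0$, a variant attains the same bound with messages of $O(1)$ bits in expected time $O(n^{1+\epsilon})$. The same results hold for superstable and strongly stable marriage when preferences have ties.
\end{abstract}

\section{Introduction}

The Lattice-Linear Predicate technique \cite{Garg20} finds the least solution of a problem by repeatedly advancing every process whose current state cannot be part of a solution. Garg \cite{Garg22} applies it to the {\em constrained} version of the Stable Marriage Problem (SMP) \cite{GS}. In this version, a proposal of one man may have proposals of other men as prerequisites. Such constraints can express, for example, that one man's regret may not exceed another's. With $e$ constraints, the distributed algorithm of \cite{Garg22} finds the man-optimal solution using $O(n^2+e)$ messages of $O(\log n)$ bits. The bound is stated there as $O(n^2)$, taking $e=O(n^2)$. A general poset of proposals, however, can have $\Theta(n^3)$ irredundant constraints. The algorithm also inherits the worst case of the Gale--Shapley algorithm, which has $\Omega(n^2)$ consecutive rounds of proposals \cite{Itoga}.

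In this paper, we determine the message complexity of the problem for every $e\ge n^2$. Let
\[
\mu(n,e)=n^2+\frac{e\log(4n^3/e)}{\log n}\qquad(0<e\le n^3),
\]
with $\mu(n,0)=n^2$ and $\mu(n,e)=\mu(n,n^3)$ for $e>n^3$. We work in a complete asynchronous network in which processes know each other's names and local computation is not charged. Our results are as follows.
\begin{enumerate}
\item For every $e$, a zero-error randomized algorithm uses $O(\mu(n,e))$ messages of $O(\log n)$ bits and $O(n\log^6n)$ time, both in expectation (Theorem~\ref{thm:upper}).
\item For any fixed $\epsilon>0$, the messages can be shortened to $O(1)$ bits, with expected time $O(n^{1+\epsilon})$ (Corollary~\ref{cor:bits}). This lowers the bound of \cite{Garg22} on the total number of bits by a factor $\Omega(\log n)$.
\item For $e\ge n^2$, every bounded-error algorithm needs $\Omega(\mu(n,e))$ messages of $O(\log n)$ bits (Theorem~\ref{thm:lower}). In particular, no algorithm handles general posets of proposals with $O(n^2)$ messages.
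\item The same bounds hold for constrained superstable and strongly stable marriage (Theorem~\ref{thm:ties}). For ties, \cite{Garg22} gives parallel algorithms but no message bounds.
\end{enumerate}

It is folklore that one process can collect all preference lists in $O(n)$ time and solve the problem locally (see, e.g., \cite{OR}). For $e=O(n^2)$ our first algorithm does just this, and what is new in that range is the lower bound and the message size. For dense constraints, collection at one process takes nearly quadratic time. We instead reduce the problem to reachability in a graph with $O(n^2)$ nodes. Work-efficient parallel algorithms for reachability \cite{Fineman,JLS,ABGS} have depth at most $n^{1+o(1)}$ on such graphs, but a direct simulation loses polylogarithmic factors in messages. Our algorithm loses only a constant factor. Its contraction routine is a variant of directed low-diameter decomposition \cite{BNW}, which has also been used for parallel reachability \cite{KP}. The routine combines least-element labels \cite{Cohen}, random radii \cite{CKR,Fineman} and the random-pivot analysis of \cite{Schudy}. Unlike the algorithm of \cite{Garg22}, ours concentrates storage and computation at some of the processes.

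The closest earlier lower bound is $\Omega(n^2)$ bits for the unconstrained SMP \cite{Segal,GNOR}, which gives $\Omega(n^2/\log n)$ messages. Our proof follows the information-theoretic method for Disjointness and Tribes \cite{BJKS,JKS,GW}, which was extended to message passing in \cite{BEOPV,CM}. Those bounds charge a constant number of bits per input position. We need $\log(4n^3/e)$ bits per constraint, and obtain them from the pointer-and-table gadget of lopsided set disjointness \cite{Patrascu}.

\section{Background: The Constrained Stable Matching Problem}

We write $[n]=\{1,\dots,n\}$ and assume that $n$ is sufficiently large. Preference lists are complete, and they are strict until Section~\ref{sec:ties}. The {\em rank vector} $G$ of a perfect matching has $G[i]=r$ if man $i$ is married to a woman whom he ranks $r$. Let $\LL$ be the set of rank vectors of stable matchings. Our algorithms use only the following property of stability, due to Conway (see \cite{GI}).

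\begin{lemma}\label{lem:lattice}
$\LL$ is closed under componentwise minimum and maximum.
\end{lemma}

A {\em constraint} is an implication
\[
G[i]\ge r\ \Ra\ G[j]\ge r' \qquad (i,j,r,r'\in[n]).
\]
It makes the $r'$-th proposal of man $j$ a prerequisite of the $r$-th proposal of man $i$. A vector is {\em feasible} if it is in $\LL$ and satisfies all constraints. Feasible vectors are closed under minimum. The task is to find a matching with the least feasible vector, or to report that there is none. In \cite{Garg22} the prerequisites and the men's lists generate a poset. Our upper bounds also allow cycles, and our lower bound uses only posets.

Every man and woman is a process, and $P_i$ denotes man $i$. As in \cite{Garg22}, each process knows its own list, and the constraint displayed above is given only to $P_i$. Any two processes are joined by a reliable FIFO channel, and each knows who is at the other end. All processes start at time $0$, and each must output its partner or ``none''. A message holds one {\em word} of $O(\log n)$ bits. To measure time, we assume that a channel transmits one message at a time and takes at most one time unit for it. Local computation takes no time.

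\section{A Parallel Algorithm for the Constrained Stable Matching Problem}\label{sec:par}

We first express the problem as reachability, using the standard representation of a distributive lattice by implications. For $i\in[n]$ and $r\in[n+1]$, let $J(i,r)$ be the least $G\in\LL$ with $G[i]\ge r$. If there is no such vector, let $J(i,r)=(n+1,\dots,n+1)$. The digraph $\Gamma$ has the $N=n(n+1)$ nodes $(i,r)$ and three kinds of edges:
\begin{itemize}
\item a {\em list edge} $(i,r)\to(i,r')$ for all $r'<r$;
\item a {\em stability edge} $(i,r)\to(j,J(i,r)[j])$ for all $j$;
\item a {\em constraint edge} $(i,r)\to(j,r')$ for each constraint $G[i]\ge r\Ra G[j]\ge r'$.
\end{itemize}
Let $G^*[i]$ be the largest $r$ such that $(i,r)$ is reachable from $(1,1)$. The stability edges out of $(1,1)$ ensure that there is one.

\begin{lemma}\label{lem:reach}
If $G^*[i]=n+1$ for some $i$, then no vector is feasible. Otherwise $G^*$ is the least feasible vector.
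\end{lemma}
\begin{proof}
If $G$ is feasible, the set $\{(i,r):r\le G[i]\}$ contains $(1,1)$ and no edge leaves it. Hence $G^*\le G$, which proves the first claim. Suppose that all entries of $G^*$ are at most $n$. The stability edges give $J(i,G^*[i])\le G^*$ for each $i$. These $n$ vectors are therefore in $\LL$, and their maximum is $G^*$. So $G^*\in\LL$. It satisfies the constraints because of the list edges and the constraint edges.
\end{proof}

Breadth-first search in $\Gamma$ may take too many steps. We will see that a long shortest path is mostly covered by short cycles, so we contract such cycles first. Set
\[
\ell=8n,\qquad \tau=\lceil\log_{4/3}(8N^2)\rceil,\qquad R=\lceil16\tau\ell(1+\ln N)\rceil .
\]
Algorithm~\ref{alg:contract} keeps its active vertices partitioned into {\em zones}. All distances are measured in the subgraph induced by a zone.

\begin{algorithm}[ht]
{\bf input}: a digraph $K$ with at most $N$ vertices;\\
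{\bf init}: all vertices are active and form one zone;\\
{\bf for} $t:=1$ {\bf to} $\tau$ {\bf do}\\
\ind choose $\rho$ uniformly from $\{(\tau-t)R+1,\dots,(\tau-t+1)R\}$;\\
\ind choose a uniformly random order of the active vertices;\\
\ind {\bf for all} active $u$ {\bf in parallel}:\\
\ind\ind $\lout(u):=$ the first vertex $c$ of its zone with $\dist(u,c)\le\rho$;\\
\ind\ind $\lin(u):=$ the first vertex $c$ of its zone with $\dist(c,u)\le\rho$;\\
\ind for each $c$, the active $u$ with $\lout(u)=\lin(u)=c$ form a cluster and become inactive;\\
\ind group the other active vertices into new zones by the pair $(\lout(u),\lin(u))$;\\
make each vertex that is still active a cluster by itself;\\
{\bf return} $K$ with every cluster contracted to one vertex;
\caption{Contract$(K)$\label{alg:contract}}
\end{algorithm}

Each cluster lies within a strong component of $K$, so contraction preserves reachability.

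\begin{lemma}\label{lem:cluster}
Let $C$ be a set of at most $\ell$ vertices that induces a strongly connected subgraph of $K$. With probability at least $3/4$, $C$ is contained in one cluster.
\end{lemma}
\begin{proof}
First consider an iteration that begins with $C$ active and inside one zone. For $c$ in that zone let $\delta(c)=\min_{u\in C}\dist(u,c)$. If $\delta(c)$ is finite, then $\delta(c)\le\dist(u,c)<\delta(c)+\ell$ for all $u\in C$. List the zone as $c_1,c_2,\dots$ by nondecreasing $\delta$. Among the vertices with $\delta\le\rho$, let $c_j$ come first in the random order. If $\delta(c_j)+\ell\le\rho$, then $\lout(u)=c_j$ for all $u\in C$. Thus $\lout$ can be nonconstant on $C$ only if, for some $j$, we have $\delta(c_j)\le\rho<\delta(c_j)+\ell$ and $c_j$ comes first among $c_1,\dots,c_j$. This has probability at most $\sum_j\ell/(Rj)\le\ell(1+\ln N)/R$. The same bound holds for $\lin$. Hence the probability that some iteration splits $C$ is at most $2\tau\ell(1+\ln N)/R\le1/8$.

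Next fix $u\in C$. We show that $u$ is active at the end with probability at most $1/8$. Consider an iteration in which $u$ is active, and condition on the past and on $\rho$. Let $B$ be the union of the out-ball and the in-ball of radius $\rho$ around $u$. Partition it into $B_+$ (in the out-ball only), $B_-$ (in the in-ball only) and $B_0$ (in both). Let $B'$ consist of the vertices of $B$ that share a zone with $u$ after the iteration, with $B'=\emptyset$ if $u$ becomes inactive.

The first vertex $c$ of $B$ is uniform in $B$. If $c\in B_0$, then $B'=\emptyset$. If $c\in B_+$, then $\lout(u)=c$ and $\lin(u)$ comes after $c$. Every $v\in B'$ has the same two labels, so
\[
\dist(v,c)\le\rho<\dist(c,v).
\]
This cannot hold for both $(v,c)$ and $(c,v)$, so it holds for at most half of the pairs in $B_+\times B_+$. The case $c\in B_-$ is symmetric. Therefore
\[
\E|B\setminus B'|\ \ge\ \frac{|B_+|^2/2+|B_-|^2/2+|B_0||B|}{|B|}\ \ge\ \frac{|B|}4 .
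\]
Radii decrease and zones shrink, so the set $B$ of the next iteration is contained in $B'$. The last set $B'$ thus has expected size at most $(3/4)^\tau N\le1/8$, and it contains $u$ if $u$ is still active.

If $C$ is never split and $u$ becomes inactive, then $C$ lies in one cluster.
\end{proof}

The complete algorithm starts with $\Gamma$ and applies Contract $\tau$ times in succession. It then runs breadth-first search to completion from the vertex containing $(1,1)$.

We compute the labels by propagation. Every active vertex starts with itself as its label. In one {\em step}, all active vertices simultaneously adopt the first among their own label and those of their out-neighbors in the zone. After $\rho$ steps the labels equal $\lout$. In-neighbors give $\lin$ in the same way. Breadth-first search also consists of such steps, with the labels ``reached'' and ``not reached''. A {\em change} is the replacement of one label by a different one during a step.

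\begin{theorem}\label{thm:par}
The algorithm always computes $G^*$. In expectation it performs $O(n\log^5n)$ steps and $O(n^2\log^3n)$ changes.
\end{theorem}
\begin{proof}
The output is correct because contraction preserves reachability. The calls to Contract perform $2\tau^2$ propagations, each of at most $\tau R=O(n\log^3n)$ steps. In a propagation, the $j$-th closest vertex to $u$ can become its label only if it comes first among the $j$ closest. So the label of $u$ changes at most $1+\ln N$ times in expectation. The final search adds at most $N$ changes. It remains to bound the number of its steps.

Let $K$ be the graph before some call. Two vertices of $K$ that contain nodes of the same man are joined by a list edge in at least one direction. Hence $K$ does not have $n+1$ pairwise nonadjacent vertices.

Fix a reachable node of $\Gamma$. Take a shortest path in $K$ from the source to the vertex containing that node, and let $L$ be its number of vertices. Cut the path into $\lceil L/\ell\rceil$ windows of at most $\ell$ consecutive vertices. The strong components of the subgraph induced by a window are intervals of the path. Two components that are not consecutive have no edge between them: a forward edge would shorten the path, and a backward edge would merge them. Taking one vertex from every other component, we see that a window has at most $2n$ components.

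Apply Lemma~\ref{lem:cluster} to each component. If $L>8n$, the expected number of clusters that meet the path is at most
\[
2n\lceil L/\ell\rceil+L/4\ \le\ L/2+2n\ \le\ 3L/4 .
\]
The number of these clusters bounds the new value of $L$, and contraction never increases $L$. So every call multiplies the expectation of $L\cdot\mathbf 1[L>8n]$ by at most $3/4$. After $\tau$ calls, the sum of these expectations over all reachable nodes is at most $N^2(3/4)^\tau\le1$. The final search therefore takes $O(n)$ steps in expectation.
\end{proof}

\section{A Distributed Algorithm for the Constrained Stable Matching Problem}

We now implement the algorithm of Section~\ref{sec:par} by message passing. Each constraint is sent once, in compressed form, to one of $k$ {\em servers}. Afterwards only labels travel. We choose $k$ so that the labels cost no more than the constraints did.

\begin{lemma}\label{lem:code}
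Each man $i$ can encode a set of constraints equivalent to his own in $w_i=O(n^2)$ words, where $\sum_iw_i=O(\mu(n,e))$.
\end{lemma}
\begin{proof}
Fix $i$ and $j$, and write the constraint $G[i]\ge r\Ra G[j]\ge r'$ as $(r,r')$. Delete it if there is a different constraint $(r_1,r_1')$ with $r_1\le r$ and $r_1'\ge r'$. The $e_{ij}\le n$ remaining pairs increase strictly in both coordinates. Encode consecutive differences, using $O(\log 2x)$ bits for a difference $x$. By concavity of the logarithm, this takes $O(e_{ij}\log(4n/e_{ij}))$ bits, plus $O(1)$ words for the pair $(i,j)$.

Let $e'=\sum e_{ij}\le\min(e,n^3)$. By concavity again, $\sum e_{ij}\log(4n/e_{ij})\le e'\log(4n^3/e')$. The right side increases with $e'$ on $(0,n^3]$.
\end{proof}

Algorithm~\ref{alg:dist} uses the women as relays. All servers keep identical copies of the current contraction, the zones and the labels. Each edge of $\Gamma$ is held by a server.

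\begin{algorithm}[ht]
{\bf collect}: every process sends its list to $P_1$, and man $i$ also sends $w_i$;\\
{\bf assign}: $P_1$ sets $W:=n^2+\sum_iw_i$ and $k:=\lceil W/(n^2\log^5n)\rceil$; the servers are $P_1,\dots,P_k$;\\
\ind $P_1$ assigns each man in turn to a server with the fewest words so far;\\
\ind $P_1$ tells each man his server, each server its number of words, and each woman $k$;\\
{\bf load}: each man sends his words, with their positions and his server, to the women in rotation;\\
\ind the women forward them; $P_1$ also holds the list edges and the stability edges;\\
{\bf if} $k=1$ {\bf then} $P_1$ computes $G^*$ locally;\\
{\bf else} $P_1$ gives each node of $\Gamma$ an independent uniformly random woman as its {\em home};\\
\ind the home of a contracted vertex is that of its least node;\\
\ind the servers run the algorithm of Section~\ref{sec:par}, executing each step as follows:\\
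\ind {\bf server}: for each vertex whose label its edges improve, send the best new label to\\
\ind\ind the home of that vertex; then send ``end'' to every woman;\\
\ind {\bf woman}: after ``end'' from all servers, send the best label received for each vertex\\
\ind\ind to every server; then send ``end'' to every server;\\
\ind {\bf server}: after ``end'' from all women, update the labels;\\
{\bf output}: $P_1$ applies Lemma~\ref{lem:reach} and sends every process its output;
\caption{A Distributed Algorithm for the Constrained SMP\label{alg:dist}}
\end{algorithm}

The process $P_1$ makes all random choices. The homes take $O(n^2)$ words, and so do the order and radius of one iteration. To announce such a choice, $P_1$ divides it evenly among the women, and each woman forwards her part to all servers.

\begin{theorem}\label{thm:upper}
For every $e$, Algorithm~\ref{alg:dist} solves the constrained SMP without error. In expectation it uses $O(\mu(n,e))$ messages of $O(\log n)$ bits and $O(n\log^6n)$ time. If $k$ is fixed to $1$, it is deterministic and uses $O(\mu(n,e))$ messages and $O(\mu(n,e)/n)$ time.
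\end{theorem}
\begin{proof}
By Lemma~\ref{lem:code}, $W=O(\mu(n,e))=O(n^3)$, so $k\le n$. The markers and FIFO delivery identify the step to which each message belongs, and early messages are buffered. So the servers execute the parallel algorithm exactly, whatever the delays. Correctness follows from Theorem~\ref{thm:par} and Lemma~\ref{lem:reach}.

The collect, assign, load and output stages use $O(W)$ messages. A server receives at most $W/k+O(n^2)$ words of constraints. A channel from a man to a woman carries $O(n)$ of them, and a channel from a woman to a server carries $O(n+W/(kn))$. These stages therefore take $O(n+W/(kn))$ time. This proves the last claim. For the value of $k$ in the algorithm, this time is $O(n\log^5n)$.

Now suppose that $k\ge2$, so that $kn^2\log^5n\le2W$. The $O(\log^2n)$ announcements of random choices each take $O(kn^2)$ messages and $O(n)$ time. Consider a step with $x$ changes. A server reports a vertex only if its label changes, so the step uses at most $2k(x+n)$ messages. By Theorem~\ref{thm:par}, the expected total is $O(kn^2\log^5n)=O(W)$.

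Let $x_j$ be the number of changes in the step whose home is woman $j$. Once all servers have begun the step, they all finish it within $O(1+\max_jx_j)$ time. The homes are independent of the sequence of changes. Given that sequence, $x_j$ is binomial with parameters $x$ and $1/n$, and hence
\[
\E\max_jx_j\ \le\ \log_2\sum_j\E\,2^{x_j}\ =\ \log_2\bigl(n(1+1/n)^x\bigr)\ =\ O(\log n+x/n).
\]
Summing over the steps gives expected time $O(n\log^6n)$.
\end{proof}

The choice of a channel can itself carry information. This simple observation lets us shorten the messages.

\begin{corollary}\label{cor:bits}
For every fixed $\epsilon>0$ and every $e$, the constrained SMP can be solved without error using, in expectation, $O(\mu(n,e))$ messages of $O(1)$ bits and $O(n^{1+\epsilon})$ time.
\end{corollary}
\begin{proof}
Assume $\epsilon\le1$ and let $z=\lceil n^{\epsilon/4}\rceil$. Fix a partition of the processes into groups of size between $z$ and $2z$. Write $A_x$ for the $x$-th member of group $A$, and call $A_1$ its leader. A leader takes over the coordinator, server and relay duties of its members. The only messages that must reach other processes are the server assignments and the outputs. We send these $O(n)$ words one bit at a time, acknowledging each bit.

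Every other message goes from a process $v$ in some group $A$ to a leader $B_1$. Write it, together with the name of its original channel, as a fixed number $O(1/\epsilon)$ of digits from $[z]$. The process $v$ sends a request to $B_1$, which grants requests from group $A$ one at a time in order of arrival. After the grant, a digit $x$ is transmitted by passing a signal along
\[
v\ \to\ B_x\ \to\ A_x\ \to\ B_1\ \to\ v .
\]
A signal contains only its hop number. Each of the two relays finds the next recipient from its own name and that of the sender. The leader learns $A$ and $x$ from the name of the sender, and it remembers $v$. So each original message becomes $O(1/\epsilon)$ messages of constant size.

A process keeps at most one request outstanding at each leader. It serves in rotation the $O(z^2)$ original channels that it simulates toward that leader. A physical channel between $A$ and $B$ carries traffic only for the ordered pairs $(A,B)$ and $(B,A)$, so its queue has constant length. The first waiting message of an original channel is thus delivered in $O(z^3)$ time. The expected total time is $O(z^3n\log^6n)=O(n^{1+\epsilon})$.
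\end{proof}

\section{A Lower Bound for the Constrained Stable Matching Problem}

We now show that $\Omega(\mu(n,e))$ messages are necessary when $e\ge n^2$. All our instances have the same preferences. Only the constraints vary.

Let $q$ be the largest odd integer with $2q<n$. Name $2q$ of the men and $2q$ of the women by the pairs in $\mathbb Z_q\times\{0,1\}$. Man $(g,\alpha)$ gives woman $(g',\alpha')$ the rank
\[
t=2\bigl((g'-g)\bmod q\bigr)+(\alpha\oplus\alpha')+1,
\]
and she gives him the rank $2q+1-t$. The remaining people form couples who rank each other first, and the named people rank them after position $2q$. These couples are in every stable matching, and we ignore them.

\begin{lemma}\label{lem:market}
The vectors in $\LL$ are exactly those of the form $G[g,\alpha]=2r-1+\zeta_g$, where $r\in[q]$ and $\zeta\in\{0,1\}^{\mathbb Z_q}$.
\end{lemma}
\begin{proof}
Such a vector describes a perfect matching. Suppose that a man $a$ gives rank $t$ to the wife of a man $a'$. The two block exactly when $G[a']<t<G[a]$. This is impossible when all entries of $G$ differ by at most one.

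Conversely, let $M$ be stable with vector $G$. Let $M_t$ be the perfect matching in which every man has rank $t$. For $2\le t\le2q$, let $S_t=\{a:G[a]\ge t\}$. Take $a\in S_t$ and $t'\in\{t-1,t\}$. Either $M_{t'}(a)$ is his wife, or he prefers her to his wife. In the second case, stability forces her husband $a'$ to have $G[a']>t'$. In both cases her husband is in $S_t$. Comparing sizes gives $M_{t-1}(S_t)=M(S_t)=M_t(S_t)$. So $S_t$ is invariant under the permutation $M_{t-1}^{-1}M_t$ of the men.

For even $t$ this permutation is $(g,\alpha)\mapsto(g,\alpha\oplus1)$. For odd $t$ it is $(g,\alpha)\mapsto(g+1,\alpha\oplus1)$, which is a single cycle because $q$ is odd. Thus for odd $t$ the set $S_t$ contains all men or none, and for even $t$ it is a union of pairs $\{(g,0),(g,1)\}$. This is the claimed form.
\end{proof}

We call $r$ the {\em level} of the vector. Let $h=(q-1)/2$. Choose integers $d\ge1$ and $s\ge2$ such that $b=s^2$ satisfies $2bd\le h$. Fix distinct indices $\sigma(j,u,\beta)\in\{h+1,\dots,2h\}$ for $j\in[d]$, $u\in[b]$ and $\beta\in\{0,1\}$.

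A {\em coordinate} is a pair $c=(r,j)\in[q-1]\times[d]$, and there are $m=2hd$ of them. Each coordinate has a {\em table} $Y_c\in\{0,1\}^b$. For $i\in[h]$, we call man $(i,1)$ {\em holder} $i$. For every coordinate he has a {\em pointer} $X_{i,c}=(u,\beta)\in[b]\times\{0,1\}$. The pointer is a {\em hit} if $\beta\ne Y_c[u]$. For $c=(r,j)$, the tables and pointers define the constraints
\begin{align}
G[i,1]\ge2r-1&\ \Ra\ G[\sigma(j,u,\beta),0]\ge2r&&\text{for $i\in[h]$, where $X_{i,c}=(u,\beta)$},\label{c:pointer}\\
G[\sigma(j,u,1-Y_c[u]),1]\ge2r&\ \Ra\ G[0,0]\ge2r+1&&\text{for $u\in[b]$}.\label{c:table}
\end{align}
We add one last constraint, $G[0,1]\ge2q-1\Ra G[0,0]\ge2q+1$. There are $(h+b)m+1\le n^2d$ constraints in all. Each has its premise at a man $(g,1)$ and its conclusion at a man $(g',0)$, so together with the lists they generate a poset. The input of a holder depends only on his pointers, and the other inputs depend only on the tables.

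\begin{lemma}\label{lem:hit}
A feasible vector exists if and only if some level $r\in[q-1]$ has no hit.
\end{lemma}
\begin{proof}
The last constraint excludes exactly the vectors of level $q$. Consider a vector of level $r<q$. The constraints of lower levels have true conclusions, and those of higher levels have false premises. At level $r$, \eqref{c:pointer} requires $\zeta_{\sigma(j,u,\beta)}=1$ for every pointer $(u,\beta)$ with coordinate $c=(r,j)$. The constraints \eqref{c:table} require $\zeta_{\sigma(j,u,1-Y_c[u])}=0$ for all $j$ and $u$. These requirements conflict exactly when there is a hit.
\end{proof}

We next show that a holder who communicates little behaves almost the same whether or not a typical pointer is a hit. Let $\Delta$ denote total variation distance. Entropy $\Ent$ and mutual information $I$ use natural logarithms. We use the following form of the cut-and-paste property \cite{BJKS}. If four probability distributions satisfy $p_{00}p_{11}=p_{01}p_{10}$ pointwise, then
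\begin{equation}\label{eq:paste}
\Delta(p_{00},p_{11})\le\Delta(p_{00},p_{01})+\Delta(p_{00},p_{10}).
\end{equation}
To see this, apply $(1-xy)^+\le(1-x)^++(1-y)^+$ to $x=p_{01}/p_{00}$ and $y=p_{10}/p_{00}$, and take expectations under $p_{00}$.

\begin{lemma}\label{lem:one}
For every pointer $x$ and table $y$, let $p_{x,y}(v)=\varphi_x(v)\psi_y(v)$ be a probability distribution on a finite set, where $\varphi_x,\psi_y\ge0$. Let $U\in[b]$ and $Y\in\{0,1\}^b$ be independent and uniform. Put $X=(U,Y[U])$ and $\bar X=(U,1-Y[U])$, and draw $V$ from $p_{X,Y}$. With $I_1=I(X;V\mid Y)$ and $I_2=I(Y;V\mid X)$,
\[
\E_Y\,\Delta\bigl(\E_U\,p_{X,Y},\ \E_U\,p_{\bar X,Y}\bigr)\ \le\ \frac{4I_1+2I_2+8}{\ln s}.
\]
\end{lemma}
\begin{proof}
Let $S$ and $T$ be uniformly random disjoint subsets of $[b]$ of size $s$, independent of $Y$. Let $Y'$ be $Y$ with the bits in $S$ complemented. Given $\omega=(S,T,Y_{S\cup T})$, define
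\[
\varphi^0=\frac1s\sum_{u\in T}\varphi_{(u,Y[u])},\quad
\varphi^1=\frac1s\sum_{u\in S}\varphi_{(u,Y[u])},\quad
\psi^0=\E[\psi_Y\mid\omega],\quad
\psi^1=\E[\psi_{Y'}\mid\omega].
\]
The four products $p_{\alpha\beta}=\varphi^\alpha\psi^\beta$ are probability distributions, and \eqref{eq:paste} applies to them.

First we bound $\Delta(p_{00},p_{10})$. Given $Y$, let $\bar p=\E_U\,p_{X,Y}$ and $\lambda_u(v)=p_{(u,Y[u]),Y}(v)/\bar p(v)$. In this paragraph $v$ is drawn from $\bar p$. We have $\E_U\lambda_U(v)=1$ and $I_1=\E[\lambda_U\ln\lambda_U]$. Write $\lambda_u=\lambda_u'+\lambda_u''$, where $\lambda_u'=\lambda_u\mathbf 1[\lambda_u\le\sqrt s]$. Since $\lambda\ln\lambda\ge-1$, we get $\E\lambda_U''\le2(I_1+1)/\ln s$. Also $\E_U[\lambda_U'(v)^2]\le\sqrt s$. The mean of $\lambda_u'(v)$ over $u\in S$ therefore has variance at most $\sqrt s/s$. It follows that
\[
\E\,\Delta(\varphi^1\psi_Y,\bar p)=\frac12\,\E\Bigl|\frac1s\sum_{u\in S}\lambda_u-1\Bigr|\le\frac{2(I_1+1)}{\ln s}+\frac{s^{-1/4}}2 .
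\]
The same bound holds for $\varphi^0\psi_Y$. By convexity, the triangle inequality and $s^{-1/4}\le2/\ln s$,
\begin{equation}\label{eq:first}
\E\,\Delta(p_{00},p_{10})\le(4I_1+6)/\ln s .
\end{equation}

Next we bound $\Delta(p_{00},p_{01})$. Draw $U$ uniformly from $T$. Then $(X,Y,V)$ has the law in the statement, and given $X$ the pair $(S,T)$ is independent of $(Y,V)$. We may generate $S$ by splitting $[b]\setminus T$ at random into $s-1$ sets of size $s$ and choosing one of them. Given $X$, $T$, $Y_T$ and the split, the restrictions of $Y$ to these sets are independent. Hence
\[
I(Y_S;V\mid X,S,T,Y_T)\le\frac{I(Y;V\mid X,T,Y_T)}{s-1}\le\frac{I_2}{s-1}.
\]
The law of $V$ given $X$ and $\omega$ is $\varphi_X\psi^0$. By Pinsker's inequality, its expected distance from its average over $Y_S$ is at most $\sqrt{I_2/(2s-2)}\le\sqrt{I_2/s}$. The same holds for $\varphi_X\psi^1$, with the same average, because the complement of $Y_S$ is also uniform. By convexity,
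\begin{equation}\label{eq:second}
\E\,\Delta(p_{00},p_{01})\le2\sqrt{I_2/s}\le(I_2+1)/\ln s .
\end{equation}

By \eqref{eq:paste} and the triangle inequality, $\Delta(p_{01},p_{11})\le\Delta(p_{00},p_{10})+2\Delta(p_{00},p_{01})$. So \eqref{eq:first} and \eqref{eq:second} give
\[
\E\,\frac12\sum_v|\varphi^0(v)-\varphi^1(v)|\,\psi_{Y'}(v)=\E\,\Delta(p_{01},p_{11})\le\frac{4I_1+2I_2+8}{\ln s}.
\]
Finally, $Y'$ is uniform and independent of $(S,T)$. Given $Y'=y$, the mean of $\varphi^0$ is $\frac1b\sum_u\varphi_{(u,y[u])}$ and the mean of $\varphi^1$ is $\frac1b\sum_u\varphi_{(u,1-y[u])}$. One more use of convexity proves the lemma.
\end{proof}

Now fix a deterministic algorithm that terminates on all our instances. We run it under the following schedule. The processes start in a fixed order, and messages are then delivered one at a time in the order in which they were sent. An {\em event} records a start or a delivery, together with the messages sent in response and the names of all senders and recipients. The {\em transcript} $\Pi$ is the sequence of all events. The {\em view} $V_i$ is the subsequence of events at holder $i$.

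The statement that $\Pi$ has a given value is a conjunction of one condition on the input of each process. Similarly, let $Z_i$ denote the inputs of everyone except holder $i$. Then $V_i=v$ is the conjunction of two conditions. The first, on his pointers, is that he responds as in $v$. The second, on $Z_i$, is that he receives exactly the deliveries in $v$ when his responses are replayed from $v$. The pair $(Z_i,V_i)$ determines the tables and $\Pi$.

A {\em position} is a pair $\xi=(i,c)$ of a holder and a coordinate. A {\em pattern} $H$ assigns a bit to every position, and $H\oplus\xi$ is $H$ with the bit at $\xi$ complemented. A pattern defines a random instance: the tables $Y_c$ and indices $U_{i,c}\in[b]$ are independent and uniform, and
\[
X_{i,c}=\bigl(U_{i,c},\ Y_c[U_{i,c}]\oplus H_{i,c}\bigr).
\]
The hits are exactly the positions at which $H$ is $1$. Let $D_H$ be the joint law of all the tables and $\Pi$.

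\begin{lemma}\label{lem:sum}
For every pattern $H$ and every holder $i$,
\[
\sum_c\Delta\bigl(D_H,D_{H\oplus(i,c)}\bigr)\le\frac{6\Ent(V_i)+8m}{\ln s},
\]
where the entropy is taken under $H$.
\end{lemma}
\begin{proof}
We drop the subscript $i$, and order the coordinates arbitrarily. The pairs $(X_c,Y_c)$ are independent over $c$. Fix $c$ and, as in \cite{BR}, condition on $F=(X_{<c},Y_{>c})$. For any pointer $x$ and table $y$, set $X_c=x$ and $Y_c=y$, and complete the instance as follows. Draw $X_{>c}$ from its law given $Y_{>c}$. Independently, draw $Y_{<c}$ from its law given $X_{<c}$, and then draw the pointers of the other holders from the tables according to $H$.

In this experiment the holder's input and $Z$ are independent. The law of the first does not depend on $y$, and the law of the second does not depend on $x$. So the law of $V$ has the form $\varphi_x\psi_y$, and Lemma~\ref{lem:one} applies. If $H_{i,c}=1$, we first rename each pointer $(u,\beta)$ at coordinate $c$ as $(u,1-\beta)$. Consequently, the laws of $V$ given $(F,Y_c)$ under $H$ and under $H\oplus(i,c)$ have expected distance at most
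\begin{equation}\label{eq:coord}
\bigl(4I(X_c;V\mid Y_c,F)+2I(Y_c;V\mid X_c,F)+8\bigr)/\ln s .
\end{equation}

Given $(F,Y_c)$, the input $Z$ has the same law under both patterns and is independent of the holder's input. The two laws of $(Z,V)$ thus have the forms $f(v)\chi(z,v)$ and $f'(v)\chi(z,v)$ with $\chi\ge0$. Their distance equals the distance between the two laws of $V$. The law of $(F,Y_c)$ is also the same under both patterns. Since $(Z,V)$ determines the tables and $\Pi$, the quantity \eqref{eq:coord} bounds $\Delta(D_H,D_{H\oplus(i,c)})$.

Now write $X$ for all pointers of the holder and $Y$ for all tables. Given $(Y_c,F)$, the pointer $X_c$ is independent of $Y_{<c}$. Given $(X_c,F)$, the table $Y_c$ is independent of $X_{>c}$. Hence
\[
I(X_c;V\mid Y_c,F)\le I(X_c;V\mid Y,X_{<c}),\qquad
I(Y_c;V\mid X_c,F)\le I(Y_c;V\mid X,Y_{>c}).
\]
By the chain rule, the right sides sum over $c$ to $I(X;V\mid Y)$ and $I(Y;V\mid X)$. Each of these is at most $\Ent(V)$.
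\end{proof}

\begin{theorem}\label{thm:lower}
Let $e\ge n^2$. Suppose that a randomized asynchronous algorithm with messages of $O(\log n)$ bits decides whether a feasible vector exists, with error probability at most $1/3$ on every instance with at most $e$ constraints. Then for some such instance and some schedule, it sends $\Omega(\mu(n,e))$ messages in expectation. This holds even if the preferences are strict and known to everyone, the constraints generate a poset, and the processes share their random bits.
\end{theorem}
\begin{proof}
We may assume $e\le n^3$. For a small constant $\gamma\in(0,1]$, let
\[
d=\max\{1,\lfloor\gamma e/n^2\rfloor\},\qquad s=\lfloor\sqrt{h/(2d)}\rfloor .
\]
Our instances then have at most $n^2d\le e$ constraints. Since $h\ge n/5$, we have $h/(2d)\ge\min\{n/10,\ n^3/(10\gamma e)\}$. For small $\gamma$ and large $n$, it follows that
\begin{equation}\label{eq:param}
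hm=\Omega(e),\qquad\ln s\ge288,\qquad\ln s=\Omega(\log(4n^3/e)).
\end{equation}

Let $H$ have exactly one hit in each level $r\in[q-1]$, at independent uniform positions. Choose one of these levels uniformly, and let $\xi$ be the position of its hit. Choose $\xi'$ uniformly among the positions of that level that belong to the other holders. Put $H'=H\oplus\xi\oplus\xi'$. The triples $(H,\xi,\xi')$ and $(H',\xi',\xi)$ have the same law. By Lemma~\ref{lem:hit}, instances with pattern $H$ have no feasible vector, and instances with pattern $H\oplus\xi$ have one.

We may assume that the expected number of messages is finite on each of our finitely many instances. Almost every choice of random bits then gives a deterministic algorithm that terminates on all of them. Fix such a choice. Let $\mathcal M$ be the expected number of messages on an instance drawn with the random pattern $H$.

A view has a prefix-free encoding with $O(\log n)$ bits per message and $O(\log n)$ further bits. Each message occurs in at most two views. So $\E_H\sum_i\Ent(V_i)\le C(\mathcal M+h)\ln n$ for a constant $C$. Given $H$, the position $\xi'$ takes each value with probability at most $2/(hm)$. Lemma~\ref{lem:sum} gives
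\[
\eta:=\E\,\Delta(D_H,D_{H\oplus\xi'})\le\frac{12C(\mathcal M+h)\ln n}{hm\ln s}+\frac{16}{\ln s}.
\]
Since $H'\oplus\xi=H\oplus\xi'$, symmetry gives $\E\,\Delta(D_{H'},D_{H\oplus\xi'})=\eta$ as well.

Given the tables, the inputs of the holders are independent. The probability of a transcript is then a product in which the pattern bits of each holder affect only his own factor. The positions $\xi$ and $\xi'$ belong to different holders, so
\[
D_{H\oplus\xi'}\,D_{H\oplus\xi}=D_H\,D_{H'}
\]
pointwise. By \eqref{eq:paste}, $\E\,\Delta(D_{H\oplus\xi'},D_{H\oplus\xi})\le2\eta$. Hence $\E\,\Delta(D_H,D_{H\oplus\xi})\le3\eta$.

Man $(0,0)$ has the same input in all instances, so his answer is determined by $\Pi$. The probabilities that he answers ``none'' under $H$ and under $H\oplus\xi$ therefore differ by at most $3\eta$. Averaged over the random bits, they differ by at least $1/3$. Thus
\[
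\frac13\le\frac{36C(\E\mathcal M+h)\ln n}{hm\ln s}+\frac{48}{\ln s}.
\]
By \eqref{eq:param}, the last term is at most $1/6$, and $\E\mathcal M+h=\Omega(e\log(4n^3/e)/\log n)$. The expression $e\log(4n^3/e)/\log n$ is at least $n^2$ when $n^2\le e\le n^3$. So $\E\mathcal M=\Omega(\mu(n,e))$.
\end{proof}

Every message has at least one bit. So for $e\ge n^2$, the algorithm of Corollary~\ref{cor:bits} is optimal in the total number of bits as well as in the number of messages.

\section{Superstable and Strongly Stable Matching}\label{sec:ties}

We now allow ties. The rank of a woman in a man's list is the index of the tie that contains her. A perfect matching is {\em superstable} if no man and woman who are not married to each other both like each other at least as much as their partners. It is {\em strongly stable} if there is no such pair in which at least one of the two preferences is strict \cite{Irving}. Matchings of either kind may fail to exist.

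We use the following result of Manlove \cite{Manlove}; the superstable case is originally due to Spieker \cite{Spieker}. Let $M$ and $M'$ be both superstable, or both strongly stable. Give every man the better of his two partners, keeping his partner in $M$ if he is indifferent. The result is a matching of the same kind. The same is true if every man gets the worse of the two.

\begin{theorem}\label{thm:ties}
Theorem~\ref{thm:upper}, Corollary~\ref{cor:bits} and Theorem~\ref{thm:lower} hold for the constrained superstable marriage problem and for the constrained strongly stable marriage problem.
\end{theorem}
\begin{proof}
Let $\LL$ be the set of rank vectors of the matchings of the required kind. By the result just quoted, Lemma~\ref{lem:lattice} holds for $\LL$. Our algorithms use no other property of stability, and Lemma~\ref{lem:reach} allows $\LL$ to be empty. Several matchings may have the vector $G^*$, in which case $P_1$ chooses any one of them. The lower bound uses strict preferences, for which the three notions of stability coincide.
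\end{proof}

Our model does not charge for computing the vectors $J(i,r)$ at $P_1$. They can be obtained in polynomial time from the known representations of the three lattices \cite{GI,HuGarg,KPG}.

\section{Conclusions and Future Work}

We have shown that, with a budget of $e\ge n^2$ constraints, the constrained stable marriage problem has message complexity $\Theta(\mu(n,e))$, with or without ties. This number of messages can be achieved in $O(n\log^6n)$ expected time, or with messages of constant size in $O(n^{1+\epsilon})$ expected time.

Our bounds are not tight for $e=o(n^2)$. In particular, we leave the unconstrained problem between $\Omega(n^2/\log n)$ and $O(n^2)$ messages. We also prove no lower bound on time. It would be interesting to know whether $O(\mu(n,e))$ messages suffice for $o(n)$ time, and whether near-linear time can be achieved deterministically for dense constraints.

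\end{document}
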